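# A Smoothing Penalty Method with Prescribed Bounded Steps: The Optimal Exponent Is One Third for Nondegenerate Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on Liu's smoothed exact penalty function when the penalty parameter is fixed and all step sizes and smoothing parameters are prescribed in advance. The problems are convex, with Lipschitz gradients and a nondegenerate solution whose multipliers are below the penalty parameter. One explicit schedule has error at most $\exp(-t^{1/3}/\log^2t)$ for all large $t$, on every such problem and every bounded set of starting points. Our main result is that no schedule with bounded steps improves the exponent $1/3$. For affine constraints the optimal exponent is $1/2$.

## Keywords

Constrained Optimization, Smoothed Penalty Function, Step Size Schedule, Lower Bound

## 1. Introduction

A basic model in applied optimization is

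$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,$$

where $x\in\mathbb R^n$. Zangwill's exact penalty function [1] for this problem is $F_1=f+\rho\sum_j\max\{g_j,0\}$. Since $F_1$ has kinks, it is often replaced by a smooth approximation, as in Pinar and Zenios [2]. Liu [3] uses

$$F(x,\rho,\varepsilon)=f(x)+\sum_{j=1}^mP_{\rho,\varepsilon}(g_j(x)),\qquad P_{\rho,\varepsilon}(s)=\rho\max\{s,0\}+\frac\varepsilon2e^{-\rho|s|/\varepsilon}.$$

The theory in [3] assumes that each subproblem is solved exactly, but the experiments use a gradient method. In all three tables of [3], the iterates come to rest about $0.01$ to $0.02$ from the solution while $\varepsilon$ keeps decreasing (see Section 5). How should the gradient steps be coordinated with $\varepsilon$, and how fast can the method then be?

We fix $\rho>0$ and consider

$$x_{t+1}=x_t-\alpha_t\nabla_xF(x_t,\rho,\varepsilon_t).\tag{1}$$

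A *schedule* is a sequence of positive pairs $(\alpha_t,\varepsilon_t)$, chosen before the problem and the starting point.

The usual bounds for first-order smoothing methods are polynomial, under weaker assumptions than ours; see Nesterov [4] and Zuo *et al.* [5]. For smooth convex functions, prescribed steps were studied by Altschuler and Parrilo [6] and Zhang *et al.* [7], with matching polynomial lower bounds in [8] [9].

Faster rates need more structure. Kelner *et al.* [10] interleave long and short steps for functions with separated scales, and show that logarithmic factors are necessary there. Davis, Drusvyatskiy and Jiang [11] use a similar pattern with adaptive long steps. For nondegenerate nonsmooth minimizers, Davis and Jiang [12] reach accuracy $\delta$ locally in $O(\log^3(1/\delta))$ evaluations, using function values, a line search and combinations of subgradients. The multipoint method of Han and Lewis [13] converges linearly on certain maxima of smooth functions.

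We determine the best exponent for (1). Let $\mathcal C$ be the class of convex problems with Lipschitz gradients and a regular solution $x^*$ (Definition 2.1). For a bounded set $X$, let $e_t(X)=\sup_{x_0\in X}\|x_t-x^*\|$. We prove the following bounds on $e_t(X)$.

| Problems | Upper bound: one schedule, every problem and $X$, all large $t$ | Lower bound: every schedule with bounded steps, some problem and $X$, infinitely many $t$ |
|---|---|---|
| $\mathcal C$ | $\exp(-t^{1/3}/\log^2t)$ | $\exp(-t^{1/3}\log t)$ |
| $\mathcal C$, affine constraints | $\exp(-t^{1/2}/\log^3t)$ | $\exp(-t^{1/2}\log^2t)$ |

The main result is the lower bound in the first row. It holds with two variables, one constraint and $C^\infty$ data, and for arbitrary $\varepsilon_t$. It concerns only (1), not adaptive methods or methods with memory.

The exponent reflects three costs, each of order $\log(1/\delta)$. A trajectory from a distant start needs that many long steps. After each one, it needs that many smaller steps to find the curved constraint again. Each of these disturbs the trajectories that have already converged, and the repair takes that many steps once more.

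We borrow the interleaving of steps from [10] [11], the separation of normal and tangential errors from [12] [14], geometrically decreasing steps from Goffin [15], and the idea of a resisting construction from Nemirovski and Yudin [16].

Section 2 gives estimates for one step. Section 3 presents the algorithm and its convergence. Section 4 proves the lower bounds, and Section 5 returns to the computations of [3].

## 2. Estimates for the Smooth Penalty Function

Let $\psi(z)=\operatorname{sgn}(z)(1-e^{-|z|})$. The gradient of $F$ is

$$G=\nabla f(x)+\sum_j\lambda_j(x)\nabla g_j(x),\qquad\lambda_j(x)=\frac\rho2\bigl(1+\psi(\rho g_j(x)/\varepsilon)\bigr)\in(0,\rho).$$

The function $P_{\rho,\varepsilon}$ is convex and increasing, and $0\le F-F_1\le m\varepsilon/2$.

**Definition 2.1** A feasible point $x^*$ with active set $J$ is *regular* if the data are $C^3$ near $x^*$ and the following hold.

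(A1) The gradients $\nabla g_j(x^*)$, $j\in J$, are linearly independent.

(A2) There are $\lambda_j^*\in(0,\rho)$ such that $\mathcal L=f+\sum_{j\in J}\lambda_j^*g_j$ satisfies $\nabla\mathcal L(x^*)=0$.

(A3) $\nabla^2\mathcal L(x^*)$ is positive definite on the tangent space of $\mathcal M=\{x:g_J(x)=0\}$ at $x^*$.

Near a regular point, the projection $\pi$ onto $\mathcal M$ is $C^2$. Let $A(x)$ be the Jacobian of $g_J$, and let $Q(x)$ be the orthogonal projector onto $\ker A(x)$. Put

$$d=\|x-\pi(x)\|,\quad r=\|\pi(x)-x^*\|,\quad\tau=Q\nabla f,\quad\nu=(I-Q)\nabla f+A^T\lambda_J.$$

Then $\|x-x^*\|\le d+r$, and $d$ is comparable to $\|g_J(x)\|$. The vectors $G$ and $\nu$ are bounded uniformly in $\varepsilon$. Inactive constraints have exponentially small multipliers, so $G=\tau+\nu+O(\varepsilon)$. A superscript $+$ denotes evaluation at $x^+=x-\alpha G$.

**Lemma 2.1** *Let $x^*$ be regular. There are a bounded neighborhood $U$ of $x^*$ and constants $0<c<1\le K\le C$ and $K'>0$ such that the following hold for $x\in U$ and $\alpha,\varepsilon\in(0,c]$.*

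(a) $d^+\le\max\{d-c\alpha,K\varepsilon,K\alpha\}$.

(b) $r^+\le(1-c\alpha)r+C\alpha(d+\varepsilon+\alpha)$.

(c) *If $d\le K\varepsilon$ and $\alpha\le c\varepsilon$, then $\|\nu^+\|\le\max\{(1-c\alpha/\varepsilon)\|\nu\|,K'\varepsilon\}$.*

(d) *Call $x$ **settled** if $d\le K\varepsilon$ and $\|\nu\|\le K'\varepsilon$. At a settled point,*

$$d^+\le C(\varepsilon+r^2),\qquad r^+\le(1-c\alpha)r+C\alpha\varepsilon.$$

*For affine constraints, the term $r^2$ can be omitted.*

*Proof* We shrink $U$ and $c$ as needed, and write $y=\pi(x)$.

(a) Convexity of $P_{\rho,\varepsilon}$ gives $\lambda_jg_j\ge\rho\max\{g_j,0\}-\varepsilon/2$. Hence, for $j\in J$,

$$(\lambda_j-\lambda_j^*)g_j\ge\min\{\lambda_j^*,\rho-\lambda_j^*\}|g_j|-\varepsilon/2.$$

Also $\langle\nabla g_j(x),x-y\rangle=g_j(x)+O(d^2)$ and $\nabla\mathcal L(x)=O(\|x-x^*\|)$. Thus $\langle G,x-y\rangle\ge c_1d-m\varepsilon/2$ for some $c_1>0$, and

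$$(d^+)^2\le\|x^+-y\|^2\le d^2-2c_1\alpha d+O(\alpha\varepsilon+\alpha^2).$$

If $d$ exceeds a large fixed multiple of $\max\{\varepsilon,\alpha\}$, this gives $d^+\le d-c_1\alpha/2$. Otherwise use $d^+\le d+\alpha\|G\|$.

(b) Since $D\pi(x)=Q(x)+O(d)$,

$$\pi(x^+)=y-\alpha\tau(y)+O\bigl(\alpha(d+\varepsilon)+\alpha^2\|G\|^2\bigr).\tag{2}$$

Here $\tau(y)=Q(y)\nabla\mathcal L(y)=Q(x^*)\nabla^2\mathcal L(x^*)(y-x^*)+O(r^2)$, and $y-x^*$ is within $O(r^2)$ of the tangent space. By (A3), $\|y-x^*-\alpha\tau(y)\|\le(1-2c\alpha)r$.

(c) Since $A\tau=0$,

$$g_J(x^+)=g_J(x)-\alpha A\nu+O(\alpha\varepsilon)+O(\alpha^2\|G\|^2).\tag{3}$$

By (a), $g_J/\varepsilon$ is bounded at $x$ and at $x^+$. So $\lambda_J^+-\lambda_J=\varepsilon^{-1}D(g_J^+-g_J)$, where $D$ is diagonal with entries between two positive constants. Consequently

$$\nu^+=\bigl(I-(\alpha/\varepsilon)A^TDA\bigr)\nu+O(\alpha).$$

As $\nu$ lies in the range of $A^T$, we get $\|\nu^+\|\le(1-2c\alpha/\varepsilon)\|\nu\|+C'\alpha$. This implies (c) with $K'=C'/c$, and (c) remains true if $c$ is later decreased.

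(d) At a settled point, $\|G\|=O(r+\varepsilon)$. Substitute this in (2) and (3). The term $O(\alpha^2r^2)$ in (2) is at most $c\alpha r$ when $U$ is small. For affine constraints, the last term of (3) is absent. ∎

**Lemma 2.2** *Let $(P)\in\mathcal C$ and $\eta>0$. There is $\kappa>0$ such that, for all $x\in\mathbb R^n$ and $\alpha,\varepsilon\in(0,\kappa]$,*

$$\|x^+-x^*\|\le\max\{\|x-x^*\|-\kappa\alpha,\ \eta\}.$$

*Proof* Let $R=\|x-x^*\|$. If $R\le\eta/2$, the claim follows from the local boundedness of $G$. So let $R\ge\eta/2$.

By (A2), (A3) and convexity, $x^*$ is the unique minimizer of $F_1$. Hence, for some $c_2>0$ and all small $\varepsilon$,

$$\langle G,x-x^*\rangle\ge F_1(x)-F_1(x^*)-m\varepsilon/2\ge c_2R.$$

Freeze the multipliers at $x$ and put $\ell=f+\sum_j\lambda_j(x)g_j$. This function is convex, and its gradient is $\Lambda$-Lipschitz with $\Lambda$ independent of $x$ and $\varepsilon$. Therefore

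$$\|G-\nabla\ell(x^*)\|^2\le\Lambda\langle G-\nabla\ell(x^*),x-x^*\rangle.$$

Since $\nabla\ell(x^*)$ is bounded, $\|G\|^2=O(\langle G,x-x^*\rangle)$. For small $\alpha$ we obtain $\|x^+-x^*\|^2\le R^2-c_2\alpha R$. ∎

## 3. A Smoothed Penalty Algorithm with Prescribed Steps

Write the current smoothing parameter as $\varepsilon=2^{-L}$. For a positive integer $k$, we define four groups of steps (1).

- A *block* is $2k^2L$ steps of size $\varepsilon/k$.
- A *move of size* $\alpha$ is one step of size $\alpha$ followed by a block.
- A *cascade from* $i$ is $k$ moves of each of the sizes $2^{-i},2^{-i-1},\dots,2^{-L}$, in this order.
- A *stage* is $k^2$ moves of size $1/k$, then a halving of $\varepsilon$, then a block.

**Algorithm 3.1**

*Step 1.* Given $x_0$, set $k=1$ and $L=8$.

*Step 2.* Here $L=8^k$. Make $2L$ moves of size $4^{-k}$, then a cascade from $k$.

*Step 3.* For $i=k,\dots,L/2$, repeat $k^2$ times: a move of size $1/k$, then a cascade from $i$.

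*Step 4.* Perform $7\cdot8^k$ stages. Increase $k$ by one and return to Step 2.

**Algorithm 3.2** is the same, except that Step 3 consists of $k^2L$ moves of size $1/k$.

Call a point *captured* if it is settled and $r\le\sqrt\varepsilon$.

**Lemma 3.1** *Let $x^*$ be regular. There is a constant $C_2$ such that the following hold for all large $k$ and all $L\ge8^k$, as long as the iterates lie in $U$.*

(i) *A block started with $d\le2C\varepsilon$ preserves this bound and ends at a settled point.*

(ii) *A stage, or a move of size at most $c$, takes a captured point to a captured point. Throughout, $\|x-x^*\|\le2\sqrt\varepsilon$.*

(iii) *Let $k\le i\le L/2$ and $D=2^{-i}$. A cascade from $i$, possibly preceded by a block and started with $d\le KD$, ends at a settled point and increases $r$ by at most $C_2kD^2$.*

*Proof* (i) The steps in the first half of the block sum to $kL\varepsilon$, so Lemma 2.1(a) gives $d\le K\varepsilon$. By (c), the second half gives $\|\nu\|\le\max\{O(e^{-ckL}),K'\varepsilon\}=K'\varepsilon$.

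(ii) By (b) and (d), there is $C_1$ such that each step of a block as in (i), and each step from a settled point, satisfies

$$r^+-C_1\varepsilon\le(1-c\alpha)(r-C_1\varepsilon).\tag{4}$$

A step from a captured point has $d^+\le2C\varepsilon$ by (d). So (i) and (4) prove the claim for a move. After the $k^2$ moves of a stage,

$$r\le C_1\varepsilon+e^{-ck}\sqrt\varepsilon\le\sqrt{\varepsilon/2},\qquad d\le K\varepsilon\le2C(\varepsilon/2).$$

Now apply (i) and (4) with $\varepsilon/2$.

(iii) All steps are at most $D$, so $d\le KD$ throughout. Since $\varepsilon\le2^{-L/2}D$, the steps sum to at most $2kD+(kL+1)2kL\varepsilon\le3kD$. Thus (b) bounds the increase of $r$.

If $ck\ge K$, the $k$ moves of size $2^{-l}$ improve the bound on $d$ from $2K2^{-l}$ to $K2^{-l}$, by (a). So (i) applies to the last block. ∎

**Theorem 3.1** *Let $(P)\in\mathcal C$ and let $X$ be bounded. Algorithm 3.1 satisfies*

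$$e_t(X)\le\exp(-t^{1/3}/\log^2t)\quad\text{for all large }t.$$

*If the constraints are affine, Algorithm 3.2 satisfies $e_t(X)\le\exp(-t^{1/2}/\log^3t)$ for all large $t$.*

*Proof* Both schedules have $\alpha_t\to0$, $\varepsilon_t\to0$ and $\sum\alpha_t=\infty$. By Lemma 2.2, all trajectories from $X$ lie in $U$ after a common finite time. Consider a later pass through Steps 2–4, with $k$ large.

In Step 2, the first $L$ moves have steps summing to at least $2^k$, so they give $d\le K4^{-k}$. The next $L$ moves give $r=O(4^{-k})$, by Lemma 2.1(b). By Lemma 3.1(iii), Step 2 ends at a settled point with $r\le2^{-k}$.

Suppose a repetition in Step 3 starts at a settled point with $r\le D=2^{-i}$. Since $\varepsilon\le D^2$, its first step gives $d\le2CD^2\le KD$. By Lemma 2.1(d) and Lemma 3.1(iii), the repetition ends at a settled point with

$$r_{\rm new}\le(1-c/k)r+(C+C_2k)D^2\le(1-c/k)r+\frac{cD}{4k}.$$

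The last inequality uses $D\le2^{-k}$. After $k^2$ repetitions, $r\le D/4+e^{-ck}D\le D/2$. By induction on $i$, Step 3 ends at a captured point.

For affine constraints, a move of size $1/k$ takes settled points to settled points, by Lemma 2.1(d) and Lemma 3.1(i). By (4), Step 3 of Algorithm 3.2 ends with $r\le C_1\varepsilon+e^{-ckL}\le\sqrt\varepsilon$, again at a captured point.

All later steps belong to moves or stages. By Lemma 3.1(ii), $e_t(X)\le2\sqrt{\varepsilon_t}$ from then on.

During pass $k$ we have $\varepsilon_t\le2^{-8^k}$ and $k=O(\log t)$. Counting steps gives $t=O(k^58^{3k})$ for Algorithm 3.1 and $t=O(k^48^{2k})$ for Algorithm 3.2. So $8^k$ is at least a positive constant times $t^{1/3}/\log^{5/3}t$ or $t^{1/2}/\log^2t$, respectively. ∎

**Remark 3.1** Convexity was used only to keep the iterates in $U$. The same bounds therefore hold, without convexity, for any trajectory that converges to a regular point.

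**Remark 3.2** If the schedule may depend on the problem and on $X$, we can freeze $k$ after capture and perform only stages. A stage then costs $O(L)$ steps, and the error is $O(e^{-c'\sqrt t})$ for some $c'>0$, even with nonlinear constraints.

## 4. Lower Bounds

Since $P_{\rho,\varepsilon}(s)=P_{2,\varepsilon}(\rho s/2)$, rescaling the constraint lets us assume $\rho=2$. We write $x=(u,v)\in\mathbb R^2$.

**Lemma 4.1** *For $Z,\gamma>0$,*

$$\max_{0\le z\le Z}|z-\gamma\psi(z)|\ge\frac Z{16}\min\{1,|1-\gamma|\}.$$

*Proof* For $\gamma\le1$, use $\psi(Z)\le Z$. Let $\gamma>1$ and write the maximum as $\mu Z$. We may assume $\mu<1/4$.

Put $W(z)=\psi(z)/z$, $b_1=\gamma W(Z/2)$ and $b_2=\gamma W(Z)$. Then $|1-b_1|\le2\mu$ and $|1-b_2|\le\mu$. Since $e^{-z}\le W(z)$, we have $2b_2-b_1=b_1e^{-Z/2}\le b_1^2/\gamma$. Hence

$$\frac1\gamma\ge\frac{1-4\mu}{(1+2\mu)^2}\ge1-8\mu,$$

which gives the claim. ∎

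Fix a schedule. For $\beta>0$ and $t\ge2$, the set $\{s\in[1,2]:|1-\beta s|<t^{-2}\}$ has measure at most $8t^{-2}$. By the Borel–Cantelli lemma, we can fix $a\in[1,\sqrt2]$ such that

$$|1-a^2\alpha_t|\ \text{ and }\ |1-2a^2\alpha_t/\varepsilon_t|\ \text{ are never zero, and are at least }t^{-2}\text{ for large }t.\tag{5}$$

With $X=[-1,1]^2$, consider the two problems in $\mathcal C$

$$(Q_\lambda)\qquad\min\ \tfrac12a^2u^2-\lambda av\quad\text{s.t.}\quad av\le0,\qquad\lambda\in\{1,\tfrac32\}.$$

Both have the solution $0$.

**Lemma 4.2** *Let $\delta_t$ decrease to $0$. Suppose both problems satisfy $e_t(X)\le\delta_t$ for $t\ge t_0$, and let $S=\{t\ge t_0:\alpha_t\ge8\delta_t\}$. Then $\varepsilon_t\le12\delta_t$ for $t\in S$, and for large $T$,*

$$\sum_{t\in S,\ t\le T}\log\frac{\alpha_t}{8\delta_t}\le3T\log T.\tag{6}$$

*Proof* The second coordinate obeys

$$v_{t+1}=v_t-\alpha_ta\bigl(\psi(2av_t/\varepsilon_t)+1-\lambda\bigr).$$

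Take $\lambda=3/2$ and $t\in S$. From $|v_{t+1}-v_t|\le2\delta_t$ and $v_t\le\delta_t$ we get $\psi(2a\delta_t/\varepsilon_t)\ge1/4$. Hence $\varepsilon_t\le8a\delta_t\le12\delta_t$.

Now take $\lambda=1$. The recursion is odd and continuous, so the possible values of $v_t$ fill an interval $[-V_t,V_t]$, with $V_0=1$. Lemma 4.1 gives

$$V_{t+1}\ge\tfrac1{16}\min\{1,|1-2a^2\alpha_t/\varepsilon_t|\}V_t.$$

For $t\in S$ we have $V_t\le\delta_t$, so concavity gives $\psi(2aV_t/\varepsilon_t)\ge V_t/(4\delta_t)$. Therefore

$$V_{t+1}\ge\Bigl(\frac{\alpha_t}{4\delta_t}-1\Bigr)V_t\ge\frac{\alpha_t}{8\delta_t}V_t.$$

Multiply these inequalities, using the second on $S$ and the first elsewhere. Since $V_t\le1$ for large $t$, (5) yields (6). ∎

**Theorem 4.1** *For every schedule, one of the problems $(Q_\lambda)$ has $e_t(X)>\exp(-t^{1/2}\log^2t)$ infinitely often. If $\alpha_t$ is nonincreasing, one of them has $e_t(X)>t^{-6}$ infinitely often.*

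*Proof* Suppose the first claim fails. By (6), the interval $[T/2,T]$ contains $O(\sqrt T/\log T)$ times with $\alpha_t\ge t^{-2}$. Summing over dyadic intervals gives the same bound on $[1,T]$. The remaining steps are summable. For $u_0=1$, (5) then gives

$$|u_T|=\prod_{t<T}|1-a^2\alpha_t|\ge e^{-O(\sqrt T)},$$

a contradiction.

Suppose the second claim fails. If $\alpha_T\ge T^{-2}$, the times in $[\sqrt T,T]$ contribute at least $(4-o(1))T\log T$ to (6). So $\alpha_T<T^{-2}$ for large $T$, and the product above does not tend to zero. ∎

We now come to the main result.

**Theorem 4.2** *For every schedule with $\sup_t\alpha_t<\infty$, there are a problem in $\mathcal C$, with $n=2$, $m=1$ and $C^\infty$ data, and a bounded set $X$ such that*

$$e_t(X)>\exp(-t^{1/3}\log t)\quad\text{for infinitely many }t.$$

*Proof* Put $\delta_t=\exp(-t^{1/3}\log t)$. We may assume that both problems $(Q_\lambda)$ satisfy $e_t([-1,1]^2)\le\delta_t$ for large $t$, since otherwise we are done.

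Call step $t$ *essential* if $\alpha_t\ge\sqrt{\delta_t}$. For large $T$, each essential step in $[T/8,T]$ contributes at least $\frac15T^{1/3}\log T$ to (6). Hence

$$[T/8,T]\text{ contains at most }15T^{2/3}\text{ essential steps.}\tag{7}$$

Also $\varepsilon_t\le12\delta_t$ at all late essential steps. We construct a problem and a starting point with

$$u_t\ge64^{-8t^{1/3}-1}\quad\text{for all }t\ge1,\tag{8}$$

which proves the theorem.

*Part 1: the form of the problem.* Let $h=1/(30\max\{1,\sup_t\alpha_t\})$. Fix a smooth, compactly supported function $\zeta$ with $\zeta(v)=v$ for $|v|\le1/h$. Set

$$f=-v+h\Bigl[4u^2+v^2-\tfrac18\tanh u\,\tanh^2v-\theta(u)\zeta(v)\Bigr],\qquad g=v+h\bigl[u^2+\omega(u)\bigr].$$

The smooth functions $\theta$ and $\omega$ will vanish for $u\le0$. They will be so small that $|\theta|\le1$, $|\omega''|\le1$, and all second derivatives of $\theta(u)\zeta(v)$ are at most $1/4$ in absolute value.

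For $\lambda\in[0,2]$, the Hessian of $f+\lambda g$ is then $hH$, where

$$7.5\le H_{11}\le14.5,\qquad1.5\le H_{22}\le2.5,\qquad|H_{12}|\le0.5.\tag{9}$$

So $f$ is convex, as is $g$, and the problem belongs to $\mathcal C$ with solution $0$ and multiplier $1$. Each map $x\mapsto x-\alpha_t\nabla(f+\lambda g)(x)$ is nonexpansive. For $u>0$ and $|v|\le1/h$, it has the form

$$u^+=(1-\alpha_thp)u+\frac{\alpha_th}8\,\frac{\tanh^2v}{\cosh^2u},\qquad7\le p\le15,\tag{10}$$

$$v^+=(1-\alpha_thq)v-\alpha_t\bigl(\lambda-1-h\theta(u)\bigr),\qquad\tfrac74\le q\le\tfrac94.\tag{11}$$

Thus $u^+\ge u/2$, $|v^+|\le1/h$ and $|v^+-v|\le4\alpha_t$. The box $B=(0,1]\times[-1/h,1/h]$ is invariant, and $|u^+-u|\le\alpha_t$ on $B$.

Start at $x_0=(R,0)$, with $R\ge1$ to be chosen. Let $\Delta_j=64^{-j}$, and let $t_j\le\infty$ be the first time with $u_t<\Delta_j$.

Beginning with $\theta=\omega=0$, we modify these functions on $(\Delta_{j+1},\Delta_j)$, successively for $j=j_0,j_0+1,\dots$. The modification at level $j$ does not change the iterates up to time $t_j$. The index $j_0$ is large and depends on the schedule, but not on $R$.

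**Claim.** *If $j\ge j_0$ and $(j/8)^3<t_j\le j^3$, the modification at level $j$ can be chosen so that either $t_{j+1}>j^3$, or $[t_j,t_{j+1})$ contains at least $j$ essential steps.*

At all other levels we make no modification. Parts 2–5 prove the claim. Put

$$N=j^3,\quad\Delta=\Delta_j,\quad w=2^{-8j},\quad\sigma=w^{\sqrt{\log j}},\quad\kappa=\sigma^2,\quad\delta=\delta_{t_j}.$$

For large $j$ we have $\sigma\le w^2$. We also have $\delta\le\kappa^4$, because $\log(1/\delta)$ is at least a constant times $j\log j$.

Let $t'\le N$ be the largest time such that $[t_j,t')$ has fewer than $j$ essential steps. It suffices to arrange that $t_{j+1}>t'$.

*Part 2: model trajectories.* Let $\bar f$, $\bar g$ and $\bar x_t$ be the data and iterates before the modification. Choose a time $s\in[t_j,t']$, and a value $\lambda_t\in\{0,2\}$ for each essential $t\in[s,t')$. These choices define a *model trajectory* in $B$:

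$$y_s=\bar x_s,\qquad y_{t+1}=\begin{cases}y_t-\alpha_t\nabla(\bar f+\lambda_t\bar g)(y_t),&t\text{ essential},\\y_t,&\text{otherwise.}\end{cases}$$

All model trajectories together have at most $(N+1)^22^j\le3^j$ points, counted with multiplicity. So there are closed intervals

$$I_1\subset(\Delta/64,\Delta/32),\qquad I_2\subset(\Delta/2,\Delta),$$

each of length $w$ and at distance at least $w$ from the first coordinate of every model point.

Let $\chi$ be smooth, equal to $1$ between these intervals and to $0$ below $I_1$ and above $I_2$, with $\chi^{(i)}=O(w^{-i})$ for each $i$. Call a model point *inner* if $\chi=1$ there, and *outer* otherwise. Retain only the trajectories whose initial point $y_s$ is inner.

We will add $\eta\chi$ to $\theta$ and $\xi\chi$ to $\omega$, with $\eta,\xi\in[0,\sigma]$. For each $i$, the numbers $\sigma w^{-i}$ are summable over $j$. So the final functions are $C^\infty$, and the smallness conditions of Part 1 hold throughout if $j_0$ is large.

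*Part 3: keeping all model points off the constraint boundary.* Define $y_t(\eta)$ by the model recursion with the extra term $(0,\alpha_th\eta)$ at each essential step for which $y_t$ is inner. By nonexpansiveness, $\|y_t(\eta)-y_t\|\le j\sigma<w/2$. So no point changes its type.

Let $(z_1,z_2)=\partial y_t(\eta)/\partial\eta$, which is zero at time $s$. If $|z_1|\le z_2$, then (9) shows that an essential step gives

$$|z_1^+|\le(1-7\alpha_th)z_2,\qquad z_2^+\ge(1-3\alpha_th)z_2.$$

At an inner point, the second bound gains the term $\alpha_th$. Thus $|z_1|\le z_2$ always, and each essential step reduces $z_2$ by at most half.

An outer point of a retained trajectory is preceded by a step from an inner point to an outer point. That step changes $u$ by at least $w$, so its size is at least $w$. At every outer point we therefore have $z_2\ge2^{-j}hw$, and

$$\frac{\partial}{\partial\eta}\bar g(y_t(\eta))\ge\frac{z_2}2\ge2^{-j-1}hw.$$

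The values $\eta\in[0,\sigma]$ for which $|\bar g(y_t(\eta))|<\kappa$ at some outer point have measure at most $3^j2^{j+2}\kappa/(hw)<\sigma$. Fix $\eta$ outside this set.

Since $2\cdot3^j\kappa/h<\sigma$, we can then fix $\xi\in[0,\sigma]$ with $|\bar g(y_t(\eta))+h\xi|\ge\kappa$ at all inner points. The modified data $f,g$ satisfy

$$|g(y_t(\eta))|\ge\kappa\quad\text{at every point of every retained trajectory.}\tag{12}$$

Moreover, $\chi$ is constant near each of these points. By induction, the points $y_t(\eta)$ stay in $B$, and their essential steps are exact gradient steps for $f+\lambda_tg$.

*Part 4: the true iterates follow a model.* The iterates $x_t$ for the modified data equal $\bar x_t$ up to the first time $s\in[t_j,t']$ at which $\bar x_s$ is inner, or up to $t'$ if there is no such time.

If $s$ exists, take the model trajectory from $s$ that uses $\lambda_t=2$ when $g(y_t(\eta))>0$, and $\lambda_t=0$ otherwise. We show by induction that

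$$\|x_t-y_t(\eta)\|\le C_3(t-s)\sqrt\delta,\qquad s\le t\le t',\tag{13}$$

where $C_3$ depends only on $h$.

A nonessential step moves $x_t$ by $O(\sqrt\delta)$. At an essential step, (12), (13) and $\sqrt\delta\le\kappa^2$ show that $g(x_t)$ has the sign of $g(y_t(\eta))$ and that $|g(x_t)|\ge\kappa/2$. Since $\varepsilon_t\le12\delta$, the true multiplier satisfies

$$|\lambda(x_t)-\lambda_t|\le e^{-\kappa/(12\delta)}\le\sqrt\delta.$$

Nonexpansiveness completes the induction. In particular,

$$|\lambda(x_t)-1|\ge\tfrac12\quad\text{at every essential step in }[s,t').\tag{14}$$

*Part 5: the level cannot be crossed by time $t'$.* Suppose $t_{j+1}\le t'$. Let $l$ be the last time before $t_{j+1}$ with $u_l>\Delta/2$. Let $l'\le t_{j+1}$ be the first later time with $u_{l'}<\Delta/32$. Then $u_{l+1}\in(\Delta/4,\Delta/2]$, so $s$ exists and $s\le l+1$.

Between times $l+1$ and $l'$, the coordinate $u$ falls by a factor greater than $8$. By (10), the steps of size less than $1/N$ together account for a factor of at most $2$, and any other step for a factor of at most $2$. So there are times $l_1<l_2$ in $(l,l')$ with steps of size at least $1/N$. These steps are essential.

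We next find $t\in[l_1,l_2]$ with

$$|v_t|\ge\frac1{16N},\qquad\alpha_t\ge\frac1{64N^2}.\tag{15}$$

If $|v_{l_1}|\ge1/(8N)$, take $t=l_1$. Otherwise (11) and (14) give $|v_{l_1+1}-v_{l_1}|\ge1/(4N)$, so $|v_{l_1+1}|\ge1/(8N)$. In that case take the first $t>l_1$ with $\alpha_t\ge1/(64N^2)$. The intervening steps change $v$ by at most $4N/(64N^2)=1/(16N)$, so (15) holds.

By (10) and (15), $u_{t+1}$ is at least a positive constant times $hj^{-12}$. For large $j$ this exceeds $\Delta/2$. But $u\le\Delta/2$ at all times in $(l,t_{j+1}]$. This contradiction proves the claim.

*Part 6: counting the essential steps.* Since $u_t\ge2^{-t}R$, we can fix $R$ in advance so that $t_j>(j/8)^3$ for all $j\le2j_0$.

Suppose this inequality first fails at an index $M>2j_0$, and put $T=(M/8)^3$. For $M/2\le j<M$,

$$T/8\le(j/8)^3<t_j\le t_{j+1}\le T\le j^3.$$

By the claim, $[T/8,T]$ contains at least $\sum_{M/2\le j<M}j\ge M^2/4$ essential steps. By (7), it contains at most $15M^2/64$, a contradiction.

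Hence $t_j>(j/8)^3$ for all $j$. Taking $j=\lceil8t^{1/3}\rceil$ gives (8). ∎

## 5. Computational Aspects

The table below gives the distances to the solution for the last three iterates in each table of [3]. For Example 4.2 we use the solution $(0,1,2,-1)$, two of whose coordinates are interchanged in [3].

| Example in [3] | Values of $\varepsilon$ | Distances to the solution |
|---|---|---|
| 4.1 | $10^{-2},\ 10^{-3},\ 10^{-4}$ | $0.012,\ 0.012,\ 0.012$ |
| 4.2 | $10^{-1},\ 10^{-2},\ 10^{-3}$ | $0.016,\ 0.012,\ 0.012$ |
| 4.3 | $2.1\times(10^{-3},\ 10^{-4},\ 10^{-5})$ | $0.021,\ 0.021,\ 0.021$ |

The step size rule is not reported in [3], so we cannot be certain of the cause. The pattern is consistent with a bounded number of steps of size $O(\varepsilon)$ for each value of $\varepsilon$, since the remaining displacement is then $O(\varepsilon)$.

Theorem 4.1 shows that prescribed nonincreasing steps can guarantee only a polynomial rate. Repeatedly returning to long steps gives the exponent $1/3$ on $\mathcal C$, and Theorem 4.2 shows that bounded steps can do no better.

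These results are asymptotic. We have not tuned Algorithm 3.1 or tested it numerically. We do not know whether Theorem 4.2 remains true for unbounded steps, or when the data are required to be analytic.
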